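# On the Distribution-Free Inconsistency of Kernel Ridgeless Regression in Fixed Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beaglehole, Belkin and Pandit proved that interpolation with translation-invariant kernels is inconsistent when the inputs form a grid on the torus. We show that for random inputs no geometric assumption is needed. With the Gaussian, Laplace or Cauchy kernel, interpolation of noisy labels is inconsistent for *every* non-atomic input distribution on $\mathbb R^d$, every sufficiently smooth non-zero target, and every sequence of bandwidths. The underlying variance bound holds at every sample size, with a constant that depends only on the kernel and on $d$. It therefore survives an arbitrary feature map into $\mathbb R^d$. We also prove exponential tail bounds, which allow the feature map to be selected from $e^{cn}$ candidates after seeing the labels. The proofs replace Fourier diagonalization by a comparison of two independent samples.

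## 1 Introduction

An estimator overfits benignly if it fits noisy labels exactly and its excess test error still tends to zero. Minimum-norm interpolation can do this when the dimension grows with the sample size [2, 9]. In fixed dimension, Beaglehole, Belkin and Pandit [1] ruled it out for a class of translation-invariant kernels, for all smooth non-zero targets and all bandwidths. Their inputs are a regular grid on the torus, where the discrete Fourier transform diagonalizes the kernel matrix.

Actual inputs are random. They may lie on manifolds or fractal sets, they may cluster at many scales, and they are often passed through a learned representation. Could a favourable distribution or representation restore benign overfitting? We prove three negative results.

- Inconsistency for all smooth non-zero targets and all bandwidths holds for i.i.d. inputs from **any** distribution without atoms (Theorem 4.1).
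- After any feature map into $\mathbb R^d$ that creates no atoms, noise contributes at least $c\sigma^2\theta^2$ to the expected error. Here $\theta$ is the probability mass of the $n$ heaviest unit cubes in feature space, and $c$ depends only on the kernel and on $d$ (Theorem 4.2).
- For kernels that are not too narrow, inconsistency persists when the map is chosen with the labels from exponentially many candidates (Theorem 4.3). This covers nonlinear features for the Gaussian and Cauchy kernels. Under a local density assumption it also covers bandwidth matrices for Matérn kernels of every smoothness.

**Related work.** For random inputs, Rakhlin and Zhai [13] proved inconsistency for the Laplace kernel in odd dimensions. Buchholz [3] treated Sobolev kernels of smoothness $d/2<s<3d/4$. Haas et al. [5] extended this to near-interpolants and to Sobolev dot-product kernels on the sphere, and Karhadkar et al. [7] extended it to $W^{k,p}$. All of these works assume a density bounded above and below, and their constants depend on it. The bounds of [8, 15] allow general input spaces, but assume eigenvalue and embedding conditions that tie the kernel to the distribution. Medvedev, Vardi and Srebro [11] study the Gaussian kernel on the uniform sphere under a Gaussian universality ansatz. Kernels whose shape changes with $n$ can be consistent [5], so we keep the shape fixed.

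The closest distribution-free result is Holzmüller's bound $\sigma^2n/(p+1-n)$ for linear regression on $p\ge n$ features [6]. It vanishes as $p\to\infty$, whereas our kernels have infinite rank. Exchangeability and leave-one-out distances, which we use, also appear there. The division into wide and narrow kernels follows [1, 13], and the use of bump functions to bound norms follows [3, 13]. For the Laplace kernel we use a decomposition theorem of Grigor'yan, Netrusov and Yau [4].

## 2 Problem setup

**Notation.** Positive constants $c,C$ may change between occurrences. Unless stated otherwise they depend only on $d$ and the kernel profile $g$. We write $\|\cdot\|_P$ for the $L^2(P)$ norm, $e_k(x)=e^{2\pi i k\cdot x}$, and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The *spectrum* of a function is the support of its Fourier transform.

We use McDiarmid's inequality [10]: if a function $F$ of $m$ independent variables changes by at most $b$ when one variable changes, then $\Pr(F\le \mathbb EF-t)\le e^{-2t^2/(mb^2)}$.

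**Nonparametric regression.** The inputs $X=(x_1,\dots,x_n)$ are i.i.d. from a distribution $P$ on a measurable space $\mathcal X$. The labels are $y_i=f^*(x_i)+\xi_i$, where $f^*\in L^2(P)$. The $\xi_i$ are i.i.d., centered, independent of $X$, and have variance $\sigma^2\in(0,\infty)$. The error of an estimator is $\operatorname{MSE}(\hat f)=\|\hat f-f^*\|_P^2$. A sequence of estimators is *weakly consistent* if $\mathbb E\operatorname{MSE}\to0$.

**Kernel interpolation.** Let $K$ be a real, strictly positive definite kernel with RKHS $\mathcal H$, taken over $\mathbb C$, and put $K_x=K(\cdot,x)$. For a finite set $Z$, let $\mathcal H_Z=\operatorname{span}\{K_z:z\in Z\}$, and let $\Pi_Z$ be the orthogonal projection onto it. The minimum-norm interpolant is
$$\hat f=\sum_{i=1}^n y_iu_i,\qquad u_i=\sum_{j=1}^n\big(K(X,X)^{-1}\big)_{ij}K_{x_j}.$$
The *cardinal function* $u_i$ is the element of least norm with $u_i(x_j)=\delta_{ij}$. We write $\mathcal If=\sum_if(x_i)u_i$ for the noiseless interpolant.

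## 3 Model

**Translation-invariant kernels.** Let $g(x)=\int_{\mathbb R^d}S(\omega)e^{2\pi i\omega\cdot x}d\omega$, where the spectral density $S$ is even, positive and integrable. The kernel $g(x-x')$ is strictly positive definite. Its RKHS norm is $\|f\|_{\mathcal H}^2=\int|\mathcal Ff|^2/S$, where $\mathcal F$ is the Fourier transform.

**Data design and feature maps.** A measurable map $\varphi:\mathcal X\to\mathbb R^d$ is *admissible* if the law $P_\varphi$ of $\varphi(x)$ has no atoms. We write $\hat f_\varphi$ for the interpolant with kernel $g(\varphi(x)-\varphi(x'))$. It exists almost surely, since the points $\varphi(x_i)$ are distinct. A scalar or matrix bandwidth is the case $\mathcal X=\mathbb R^d$, $\varphi(x)=Mx$, and we then write $\hat f_M$. As in [1], large $M$ means a narrow kernel.

**Coverage.** A *cell* is a cube $k+[0,1)^d$ with $k\in\mathbb Z^d$. Define
$$\theta_n(\varphi)=\max\{P_\varphi(U):U\text{ is a union of }n\text{ cells}\}.$$
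If half of the mass of $P_\varphi$ lies in a ball of radius $Bn^{1/d}$, then $\theta_n(\varphi)\ge\frac12(2B+2)^{-d}$. So a lower bound on $\theta_n$ plays the role of the regime $M\le n^{1/d}$ in [1]. It imposes nothing on the small-scale structure of $P_\varphi$.

## 4 Main result: Inconsistency for every input distribution

**Condition 1 (Exponential tail).** There are $C_0,c_0>0$ such that
$$S(\omega')\le C_0e^{-c_0(|\omega'|-|\omega|)}S(\omega)\qquad\text{whenever }|\omega'|\ge|\omega|.$$

**Condition 2 (Polynomial tail).** For some $\nu>0$, the function $S(\omega)(1+|\omega|)^{d+2\nu}$ is bounded above and below by positive constants.

The Gaussian kernel ($S=e^{-|\omega|^2}$) and the Cauchy kernel ($S=e^{-|\omega|}$) satisfy Condition 1. Matérn kernels satisfy Condition 2, and the Laplace kernel $g(x)=e^{-|x|}$ is the case $\nu=1/2$. We call $g$ **standard** if it satisfies Condition 1 or is the Laplace kernel.

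*Remark (Comparison with [1]).* The Monotonic Boundedness condition of [1] asks, among other things, that the spectrum be comparable to a decreasing profile $f$ with $f(t+k)\le Cf(t)/(1+k^2)$ for all $t\ge0$ and $k\in\mathbb N$. Iterating this with one large $k$ gives Condition 1. The standard kernels thus include the Euclidean versions of all kernels satisfying that condition, and of all three examples in [1].

**Theorem 4.1 (All distributions, targets and bandwidths).** *Let $g$ be standard and let $P$ be any non-atomic distribution on $\mathbb R^d$. Suppose that $\|f^*\|_P>0$ and that either*

1. *$f^*$ has bounded continuous derivatives of orders $0,\dots,\lfloor d/2\rfloor+1$, or*
2. *$f^*\in H^s(\mathbb R^d)$ for some $s>d/2$, and $P$ has a bounded density.*

*For a constant $c=c(g,d)>0$, put*
$$\eta=c\,\min\Big\{\sigma^2\frac{\|f^*\|_P^4}{\|f^*\|_\infty^4},\ \|f^*\|_P^2\Big\}.$$
*Then*
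$$\liminf_{n\to\infty}\ \inf_{M>0}\ \mathbb E\operatorname{MSE}(\hat f_M)\ge\eta. \tag{1}$$
*Moreover, for any deterministic finite sets $\mathcal M_n\subset(0,\infty)$ with $\log|\mathcal M_n|=o(n)$,*
$$\Pr\Big(\mathbb E_\xi\operatorname{MSE}(\hat f_M)\ge\eta\ \text{ for all }M\in\mathcal M_n\Big)\to1. \tag{2}$$
*For the Laplace kernel, (2) holds with $\mathcal M_n=(0,\infty)$.*

Statement (1) allows an oracle bandwidth that knows $P$, $f^*$ and $\sigma$. Statement (2) also lets the bandwidth depend on the sampled inputs.

**Theorem 4.2 (All feature maps and sample sizes).** *Let $g$ be standard. There is $c=c(g,d)>0$ such that for every $(\mathcal X,P)$, every $n\ge1$, every admissible $\varphi$ and every $f^*\in L^2(P)$, with $\theta=\theta_n(\varphi)$,*
$$\mathbb E\operatorname{MSE}(\hat f_\varphi)\ge c\sigma^2\theta^2,\qquad \Pr\big(\mathbb E_\xi\operatorname{MSE}(\hat f_\varphi)<c\sigma^2\theta^2\big)\le2e^{-cn\theta^4}.$$
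*If $f^*\equiv a$ is constant, then $\mathbb E\operatorname{MSE}(\hat f_\varphi)\ge c\min\{\sigma^2,a^2\}$, whatever the value of $\theta$.*

By conditioning, this applies to a representation trained on any amount of independent data. The next theorem allows it to be trained on the sample itself.

**Theorem 4.3 (Features selected with the labels).** *Let the noise be Gaussian, and let $\Phi$ be a finite deterministic family of admissible maps. Assume one of the following.*

*(a) $g$ satisfies Condition 1, and $\theta_n(\varphi)\ge\theta_0>0$ for all $\varphi\in\Phi$.*

*(b) $g$ satisfies Condition 2, $\mathcal X=\mathbb R^d$, and $P$ dominates $p_0>0$ times Lebesgue measure on some ball of radius $r_0$. Each member of $\Phi$ is an invertible matrix whose singular values satisfy $\prod_j\max\{1,s_j\}\le Bn$.*

*Then for every $f^*\in L^2(P)$,*
$$\Pr\Big(\min_{\varphi\in\Phi}\operatorname{MSE}(\hat f_\varphi)\le c\sigma^2\Big)\le3|\Phi|e^{-cn}.$$
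*Besides $g$ and $d$, the constant $c$ depends only on $\theta_0$ in case (a), and only on $p_0,r_0,B$ in case (b).*

Hence no procedure is consistent if it outputs such a map, encoded in $o(n)$ bits, and then interpolates. Case (b) has no restriction on condition numbers. It applies to the learned metrics of recursive feature machines [12], when these are invertible, normalized and stored in finite precision.

*Remark (Atoms must be excluded).* If $P$ has finite support, the ridgeless limit of kernel ridge regression averages the repeated labels at each point and is consistent.

*Remark (The exponential size of $\Phi$ is optimal).* Let $P$ be uniform on $[0,1)$ and let $f^*=0$. Cut $[0,1)$ into $2n$ equal intervals. For each union $J$ of $n$ of them, put $\varphi_J(x)=\tau(1+x)$ on $J$ and $\varphi_J(x)=x$ elsewhere, where $\tau\ge2$. There are at most $4^n$ such maps, each has $\theta_n\ge1/2$, and some $J$ contains the whole sample.

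For that $J$, as $\tau\to\infty$, the kernel matrix tends to $g(0)I$ and $g(\varphi_J(x)-\varphi_J(x_i))\to0$ for $x\ne x_i$. By dominated convergence the MSE tends to $0$. So Theorem 4.3(a) is sharp up to the constant in the exponent.

The proofs bound the noise error below by the overlap between the spans of two independent samples. Under Condition 1, a division argument shows that this overlap is large for every $P$. The Laplace kernel needs a separate argument on annuli. When $\theta$ is small, the interpolant cannot reproduce the target.

## 5 Decomposition of the mean squared error

Let $u_i$ be the cardinal functions of the points $\varphi(x_i)$, and set
$$\Gamma=\Big(\int u_iu_j\,dP_\varphi\Big)_{i,j},\qquad V=\operatorname{tr}\Gamma.$$
Since the noise is centered and independent,
$$\mathbb E_\xi\operatorname{MSE}(\hat f_\varphi)=\|\mathcal If^*-f^*\|_P^2+\sigma^2V. \tag{3}$$
The matrix $\Gamma$ involves only $P_\varphi$ and an i.i.d. sample from it. In this section and in Appendix B we therefore write $P$, $x_i$ and $\theta$ for $P_\varphi$, $\varphi(x_i)$ and $\theta_n(\varphi)$.

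Let $X'$ be an independent copy of $X$. Define the *overlap*
$$\kappa=\frac1n\mathbb E\operatorname{tr}(\Pi_X\Pi_{X'})=\frac1n\|\mathbb E\,\Pi_X\|_{\rm HS}^2\in[0,1].$$
The diagonal entries of $\mathbb E\,\Pi_X$ in a Mercer basis are the learnabilities of [14], where their squares enter a heuristic formula for the noise error. The following inequalities hold without any universality assumption.

**Lemma 5.1 (Two-sample inequality).**

*(a) $\mathbb EV\ge\kappa$.*

*(b) $\Pr(V\le\kappa/6)\le2e^{-n\kappa^2/12}$.*

*(c) For Gaussian noise and any target, $\Pr(\operatorname{MSE}\le\sigma^2\kappa/12)\le3e^{-n\kappa^2/24}$.*

*Proof.* Put $O=\operatorname{tr}(\Pi_X\Pi_{X'})$ and
$$A=K(X',X)K(X,X)^{-1},\qquad A'=K(X,X')K(X',X')^{-1}.$$
Then $A_{ji}=u_i(x_j')$. Given $X$, the rows of $A$ are i.i.d. with second moment matrix $\Gamma$.

The product $A'A$ is the matrix of $\Pi_X\Pi_{X'}$ on $\mathcal H_X$ in the basis $(u_i)$. Its eigenvalues therefore lie in $[0,1]$ and sum to $O$. Hence $O=\operatorname{tr}(A'A)\le\frac12(\|A\|_F^2+\|A'\|_F^2)$. Taking expectations proves (a).

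For the tails, use $1+\lambda\ge2^\lambda$ on $[0,1]$, and write $I+A'A=\begin{pmatrix}I&A'\end{pmatrix}\binom{I}{A}$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$4^O\le\det(I+A'A)^2\le\det(I+A^\top A)\det(I+A'^\top A').$$
The determinant $\det(I+A^\top A)$ is the sum of the squares of all minors of $A$, including the empty one. Given $X$, a squared $k\times k$ minor with column set $J$ has mean $k!\det\Gamma_{JJ}$. Since $\binom nk k!\le n^k$,
$$\mathbb E[\det(I+A^\top A)\mid X]\le\det(I+n\Gamma)=:\Delta(X).$$
The same holds for $A'$ given $X'$. Another application of Cauchy–Schwarz yields
$$\mathbb E\big[2^O\Delta(X)^{-1/2}\Delta(X')^{-1/2}\big]\le1. \tag{4}$$

Deleting one sample point decreases $O$ by a number in $[0,1]$, so replacing one changes $O$ by at most $1$. By McDiarmid's inequality, $\Pr(O<n\kappa/2)\le e^{-n\kappa^2/4}$.

Call $X$ *bad* if $\log\Delta(X)\le n\kappa/6$, and let $p$ be the probability of this event. If both samples are bad and $O\ge n\kappa/2$, the integrand in (4) is at least $e^{n\kappa/6}$. By independence and Markov's inequality,
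$$p^2\le e^{-n\kappa/6}+e^{-n\kappa^2/4}\le2e^{-n\kappa^2/6}.$$
Since $\log\Delta(X)\le nV$, this proves (b).

For (c), fix $X$. The error function is a fixed function plus $\sum_i\xi_iu_i$. Diagonalize $\Gamma$ and use $\mathbb Ee^{-(sZ+b)^2/2}\le(1+s^2)^{-1/2}$ for a standard normal $Z$. This gives
$$\mathbb E_\xi\exp\big(-n\operatorname{MSE}/(2\sigma^2)\big)\le\Delta(X)^{-1/2}.$$
If $X$ is not bad, then $\Pr_\xi(\operatorname{MSE}\le\sigma^2\kappa/12)\le e^{n\kappa/24-n\kappa/12}$. Adding $p$ proves (c). ∎

To bound $\kappa$, it suffices to find one subspace of dimension $O(n)$ that approximates many sample points better than the rest of the sample does.

**Lemma 5.2 (Comparison subspace).** *Let $W\ne\{0\}$ be a deterministic finite-dimensional subspace of $\mathcal H$, and let*
$$J=\big\{i:\operatorname{dist}(K_{x_i},W)\le\tfrac12\operatorname{dist}(K_{x_i},\mathcal H_{X\setminus x_i})\big\}.$$
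*Then $\kappa\ge(\mathbb E|J|)^2/(4n\dim W)$.*

*Proof.* Let $Z=\{x_i:i\in J\}$, and let $(w_i)$ be the basis of $\mathcal H_Z$ dual to $(K_{x_i})_{i\in J}$. Then
$$\|w_i\|_{\mathcal H}^{-1}=\operatorname{dist}(K_{x_i},\mathcal H_{Z\setminus x_i})\ge\operatorname{dist}(K_{x_i},\mathcal H_{X\setminus x_i}).$$
With $\Pi_W$ the projection onto $W$, it follows that
$$\operatorname{tr}\big(\Pi_Z(1-\Pi_W)\big)=\sum_{i\in J}\langle(1-\Pi_W)K_{x_i},w_i\rangle\le|J|/2.$$
So $\operatorname{tr}(\Pi_X\Pi_W)\ge\operatorname{tr}(\Pi_Z\Pi_W)\ge|J|/2$. The expectation of the left side is at most $\|\mathbb E\Pi_X\|_{\rm HS}\|\Pi_W\|_{\rm HS}=\sqrt{n\kappa\dim W}$. ∎

The remaining estimates are proved in Appendix B.

**Lemma 5.3 (Noise error).**

*(a) Under Condition 1, $\kappa\ge c\theta^2$.*

*(b) For each matrix as in Theorem 4.3(b), $\kappa\ge c(g,d,p_0,r_0,B)>0$.*

*(c) For the Laplace kernel, $\mathbb EV\ge c\theta^2$. With probability at least $1-e^{-cn\theta^2}$, the bound $V\ge c\theta^2$ holds simultaneously for all the kernels $e^{-s|x-x'|}$ with $0<s\le2$.*

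**Lemma 5.4 (Noiseless interpolant).** *Let $g$ be standard, and let $U_n$ be the union of $n$ heaviest cells. For any $n$ distinct inputs and any bounded continuous $f$ with spectrum in the unit ball,*
$$\int_{\mathbb R^d\setminus U_n}|\mathcal If|^2\,dP\le C\theta\|f\|_\infty^2.$$

## 6 Discussion and Outlook

For the Gaussian, Laplace and Cauchy kernels, the failure of benign overfitting does not come from regularity of the design. Independence, the absence of atoms and a fixed feature dimension are enough. The authors of [1] asked whether feature learning can enable consistency. Theorems 4.2 and 4.3 give a negative answer for fixed-dimensional representations followed by kernel interpolation, within their stated hypotheses.

**Scope.** The theorems concern i.i.d. designs, so the deterministic grid of [1] is not literally a special case. Under Condition 1, data-dependent bandwidths range over finite sets of size $e^{o(n)}$, while (1) allows all real bandwidths. Theorem 4.3 excludes very narrow kernels. For the kernels and regular densities of [3, 13], that case is covered there for scalar bandwidths. We do not know whether Theorem 4.2 holds for every Matérn kernel.

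# Appendices

## A Proofs of the main results

**Proof of Theorem 4.2.** Under Condition 1, the first two bounds follow from (3), Lemma 5.1(a,b) and Lemma 5.3(a). For the Laplace kernel they follow from (3) and Lemma 5.3(c).

If $f^*\equiv a$, Lemma 5.4 gives $\|\mathcal If^*-f^*\|_P\ge|a|(\sqrt{1-\theta}-C\sqrt\theta)$. This is at least $|a|/2$ when $\theta$ is below a constant. Above that constant, the first bound gives $c\sigma^2$. ∎

**Proof of Theorem 4.3.** Apply Lemma 5.1(c) with Lemma 5.3(a) or (b), and take a union bound over $\Phi$. ∎

**Proof of Theorem 4.1.** Taking each $\mathcal M_n$ to be a single point shows that (2) implies (1). So it suffices to prove (2). Put $\theta_0=c_1\|f^*\|_P^2/\|f^*\|_\infty^2$, where $c_1=c_1(g,d)\le1/2$ is chosen below.

Fix a cube of side $b$ with $P$-mass at least $1/2$. For large $n$ let $M_n=(n^{1/d}-2)/b$. If $M\le M_n$, the image of this cube meets at most $(Mb+2)^d\le n$ cells, so $\theta_n(M)\ge1/2$.

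*Case 1, $\theta_n(M)\ge\theta_0$.* By Theorem 4.2, we have $\mathbb E_\xi\operatorname{MSE}\ge c\sigma^2\theta_0^2$ for all such $M\in\mathcal M_n$, except with probability at most $2|\mathcal M_n|e^{-cn\theta_0^4}\to0$.

For the Laplace kernel, consider the set of all $M>0$ with $\theta_n(M)\ge\theta_0$. It contains $M_n$. It is bounded, because a non-atomic probability measure gives uniformly small mass to small cubes. Choose an element $M_*$ larger than half its supremum. Lemma 5.3(c), applied to $\varphi(x)=M_*x$, covers the whole set at once.

*Case 2, $\theta_n(M)<\theta_0$.* Here $M>M_n$. Fix a real Schwartz function $\psi$ whose Fourier transform is supported in the unit ball and equals $1$ near $0$. Put
$$f_n=f^**\big(M_n^d\psi(M_n\cdot)\big),\qquad h_n=f^*-f_n.$$
Then $\|f_n\|_\infty\le C\|f^*\|_\infty$.

Under hypothesis 1, Taylor's theorem and the vanishing moments of $\psi$ give $\|h_n\|_\infty=O(M_n^{-\lfloor d/2\rfloor-1})$. Under hypothesis 2, Plancherel's theorem gives $\|h_n\|_P=O(M_n^{-s})$. In both cases $n\|h_n\|_P^2\to0$. Hence the event $\sum_ih_n(x_i)^2\le\sigma^2$ has probability tending to one. This event does not involve $M$.

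On it, Cauchy–Schwarz gives $\|\mathcal Ih_n\|_P\le\sigma\sqrt V$ for every $M$. By (3),
$$\sqrt{2\,\mathbb E_\xi\operatorname{MSE}}\ \ge\ \|\mathcal If^*-f^*\|_P+\sigma\sqrt V\ \ge\ \|\mathcal If_n-f^*\|_P.$$
The function $f_n(\cdot/M)$ has spectrum in the unit ball. Restrict the last norm to $\{x:Mx\notin U_n\}$, whose complement has mass less than $\theta_0$, and apply Lemma 5.4:
$$\|\mathcal If_n-f^*\|_P\ge\|f^*\|_P-C\sqrt{\theta_0}\,\|f^*\|_\infty.$$
For small $c_1$ this is at least $\frac12\|f^*\|_P$. Thus $\mathbb E_\xi\operatorname{MSE}\ge\|f^*\|_P^2/8$ simultaneously for all $M$ in Case 2. ∎

## B Bounds on the error terms: Proofs of Lemmas 5.3 and 5.4

We use the following observation twice. Given $\delta>0$, subdivide every cell in the same way into cubes of diameter at most $\delta$. Select the position within a cell that carries the most mass across the $n$ heaviest cells. This gives a set $U$ such that
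$$U\text{ is a union of }n\text{ integer translates of a cube of diameter}\le\delta,\qquad P(U)\ge c(\delta,d)\,\theta. \tag{5}$$

### B.1 Exponential tails: Proof of Lemma 5.3(a)

The next lemma improves an arbitrary approximating subspace near a lattice, at the cost of a constant factor in its dimension. Its proof divides a function by multipliers that vanish on the lattice, in the manner of Gleason's problem in function theory.

**Lemma B.1 (Division).** *Assume Condition 1. Let $\Lambda$ be a non-empty finite subset of a translate of $\mathbb Z^d$, and let $W\subset\mathcal H$ be a finite-dimensional subspace. There is a subspace $W^+\supset\mathcal H_\Lambda$ with $\dim W^+\le|\Lambda|+(2d+1)\dim W$ such that*
$$\operatorname{dist}(K_x,W^+)\le C_1\operatorname{dist}(x,\Lambda)\operatorname{dist}(K_x,W)\qquad\text{for all }x\in\mathbb R^d,$$
*where $C_1=C_1(g,d)$.*

*Proof.* By translation we may assume $\Lambda\subset\mathbb Z^d$. Condition 1 implies that $S$ decays exponentially and is bounded below on bounded sets. Let $Q=[-\frac12,\frac12)^d$.

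*Step 1: paths to the origin.* For $k\in\mathbb Z^d$, define $k^{(0)}=k,k^{(1)},\dots,k^{(|k|_1)}=0$ by repeatedly moving a coordinate of largest modulus one step toward zero. One step from $l\ne0$ decreases $|l|^2$ by $2|l|_\infty-1\ge|l|/\sqrt d$. It therefore decreases $|l|$ by at least $1/(2\sqrt d)$.

For $\omega\in Q$, no step increases $|\omega+l|$, and $|\omega+k|-|\omega+k^{(t)}|\ge t/(2\sqrt d)-\sqrt d$. Condition 1 gives
$$S(\omega+k)\le Ce^{-ct}S(\omega+k^{(t)}),\qquad\omega\in Q. \tag{6}$$

*Step 2: folding the spectrum.* Write $f\in\mathcal H$ as $\sum_ke_kf_k$, where $\mathcal Ff_k(\omega)=\mathcal Ff(\omega+k)\mathbf 1_Q(\omega)$. Then $\|f_k\|_\infty\le\|f_k\|_{L^2}\le Ce^{-c|k|}\|f\|_{\mathcal H}$, so the series below converge absolutely.

Let $v$ range over the $2d$ signed coordinate vectors, and put
$$Ff=\sum_kf_k,\qquad D_{v,t}f=\sum_{k:\ |k|_1\ge t,\ k^{(t-1)}-k^{(t)}=v}e_{k^{(t)}}f_k,\qquad D_v=\sum_{t\ge1}D_{v,t}.$$
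For each $l$, at most $(2t+1)^d$ vectors $k$ have $k^{(t)}=l$. Cauchy–Schwarz and (6) give
$$\|D_{v,t}f\|_{\mathcal H}^2\le(2t+1)^d\sum_{|k|_1\ge t}\int_Q\frac{|\mathcal Ff(\omega+k)|^2}{S(\omega+k^{(t)})}\,d\omega\le C(2t+1)^de^{-ct}\|f\|_{\mathcal H}^2.$$
So each $D_v$ is bounded on $\mathcal H$. Also $Ff$ has spectrum in $\overline Q$, and $\|Ff\|_{L^2}\le C\|f\|_{\mathcal H}$.

Telescoping $e_k-1$ along the path from $k$ to $0$ gives
$$f=Ff+\sum_v(e_v-1)D_vf. \tag{7}$$
In particular $Ff=f$ on $\mathbb Z^d$. If $f$ vanishes on $\mathbb Z^d$, then $Ff=0$, because its values on $\mathbb Z^d$ are the Fourier coefficients of $\mathcal F(Ff)\in L^2(Q)$.

*Step 3: from $\mathbb Z^d$ to $\Lambda$.* Let $b(x)=\sum_{k\in\Lambda}\prod_j\operatorname{sinc}^2(x_j-k_j)$. The same sum over all of $\mathbb Z^d$ equals $1$. Hence $0\le b\le1$, $b=0$ on $\mathbb Z^d\setminus\Lambda$, and $1-b(x)\le C\operatorname{dist}(x,\Lambda)$. The product $b\,Ff$ has spectrum in $[-\frac32,\frac32]^d$, so $\|b\,Ff\|_{\mathcal H}\le C\|f\|_{\mathcal H}$ uniformly in $\Lambda$.

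Suppose that $f$ vanishes on $\Lambda$. Then $b\,Ff$ vanishes on all of $\mathbb Z^d$. Applying (7) to $f$ and to $b\,Ff$ gives
$$f=(1-b)Ff+\sum_v(e_v-1)D_v(f+b\,Ff)=:\sum_{j=0}^{2d}m_j\,B_jf.$$
Here the $B_j$ are linear operators on $\mathcal H$ of norm at most $C$. The multipliers $m_j$ are $1-b$ and the $e_v-1$, so $|m_j(x)|\le C\operatorname{dist}(x,\Lambda)$.

*Step 4: duality.* Put $W^+=\mathcal H_\Lambda+\sum_jB_j^*W$. A unit vector $f\perp W^+$ vanishes on $\Lambda$ and satisfies $B_jf\perp W$ for each $j$. Hence $|B_jf(x)|\le C\operatorname{dist}(K_x,W)$, and
$$|f(x)|\le C_1\operatorname{dist}(x,\Lambda)\operatorname{dist}(K_x,W).$$
The supremum of $|f(x)|$ over these $f$ is $\operatorname{dist}(K_x,W^+)$. ∎

**Proof of Lemma 5.3(a).** Take $U$ from (5) with $\delta=1/(2C_1)$, and let $\Lambda$ be the centers of its cubes. Let $Y$ be an independent sample of size $n-1$.

Given $x_i$, the samples $Y$ and $X\setminus x_i$ are independent and identically distributed. So with conditional probability at least $1/2$,
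$$\operatorname{dist}(K_{x_i},\mathcal H_Y)\le\operatorname{dist}(K_{x_i},\mathcal H_{X\setminus x_i}).$$
By Fubini's theorem we can fix $Y$ so that the expected number of indices satisfying both this inequality and $x_i\in U$ is at least $nP(U)/2$.

Apply Lemma 5.2 to $W=(\mathcal H_Y)^+$, whose dimension is at most $(2d+2)n$. By Lemma B.1 all those indices belong to $J$. Therefore $\kappa\ge P(U)^2/(32(d+1))\ge c\theta^2$. ∎

### B.2 Polynomial tails: Proof of Lemma 5.3(b)

In this proof constants may also depend on $p_0,r_0,B$. The given ball contains a cube of side $b=r_0/\sqrt d$ with edges along the right singular vectors of $M$. Its image is a rectangular box with sides $bs_j$. The law of $Mx$ dominates $p_0b^d$ times the uniform distribution on that box.

Cut the $j$th edge into $\max\{1,\lfloor bs_j/t\rfloor\}$ equal parts, and let $N(t)$ be the number of resulting boxes. Then $N(1)\le Cn$, $N(t/2)\le3^dN(t)$, and $N(t)\to\infty$ as $t\to0$. So some $t\le1$ satisfies $2n\le N(t)\le Cn$.

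The small boxes have edges shorter than $2t$, and their centers $z$ are $t$-separated. The open balls $B(z,t/2)$ are disjoint, so we can keep $n$ of them that each have mass at most $1/n$. Let $r=\varepsilon t$ with $\varepsilon\le1/4$. Shrinking a small box about its center by the factor $\varepsilon/\sqrt d$ shows that $B(z,r)$ has mass at least $c\varepsilon^d/n$.

Let $m=\lfloor\nu\rfloor+1$. Let $W$ be spanned by the functions with Fourier transforms
$$S(\omega)e^{-2\pi i\omega\cdot z}\omega^\alpha\mathbf 1_{|\omega|\le1/r},\qquad|\alpha|<m,$$
where $z$ ranges over the retained centers. Then $\dim W\le Cn$. For $|x-z|\le r$, Taylor expansion of $e^{-2\pi i\omega\cdot(x-z)}$ gives
$$\operatorname{dist}(K_x,W)^2\le C\int S(\omega)\min\{1,(r|\omega|)^{2m}\}\,d\omega\le Cr^{2\nu}.$$

Suppose that $x_i\in B(z,r)$ is the only sample point in $B(z,t/2)$. A rescaled smooth bump, supported in $B(z,t/2)$ and equal to $1$ on $B(z,t/4)$, has $\mathcal H$-norm at most $Ct^{-\nu}$. It is orthogonal to $\mathcal H_{X\setminus x_i}$, so $\operatorname{dist}(K_{x_i},\mathcal H_{X\setminus x_i})\ge ct^\nu$.

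For a small constant $\varepsilon$, every such $i$ therefore lies in the set $J$ of Lemma 5.2. Hence $\mathbb E|J|\ge n^2(c\varepsilon^d/n)(1-1/n)^{n-1}\ge cn$, and that lemma gives $\kappa\ge c$. ∎

### B.3 The Laplace kernel: Proof of Lemma 5.3(c)

Here $S(\omega)$ is comparable to $(1+|\omega|)^{-d-1}$, and all norms and inner products are those of $\mathcal H$. Suppose that $\psi$ is smooth and supported in a ball of radius $\lambda\le4$. Rescaling the Fourier transform shows that
$$|\partial^\beta\psi|\le b\lambda^{-|\beta|}\ \text{ for all }|\beta|\le d+1\quad\Longrightarrow\quad\|\psi\|\le Cb\lambda^{-1/2}. \tag{8}$$
Fix a smooth $\chi$, supported in the open unit ball and equal to $1$ for $|x|\le1/2$, and put $\chi_\lambda=\chi(\cdot/\lambda)$.

Let $k_z=K_z-g(z)K_0$ be the component of $K_z$ orthogonal to $K_0$. Then $\|k_z\|^2=1-e^{-2|z|}\le2|z|$. Define
$$\mathcal H_t^{\rm in}=\operatorname{span}\{k_z:|z|\le t\},\qquad\mathcal H_T^{\rm out}=\operatorname{span}\{k_z:|z|\ge T\}.$$

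**Lemma B.2 (Separated scales are nearly orthogonal).** *If $0<t\le T\le1$, $f\in\mathcal H_t^{\rm in}$ and $h\in\mathcal H_T^{\rm out}$, then $|\langle f,h\rangle|\le C\sqrt{t/T}\,\|f\|\|h\|$.*

*Proof.* We may assume $t\le T/8$ and $\|h\|=1$. Write $h=h_1+\beta g$, where $h_1$ is a combination of $K_z$ with $|z|\ge T$. Then $\beta=\langle h,\chi_T\rangle$, so $|\beta|\le CT^{-1/2}$ by (8).

For $|x|\le T/4$ and $1\le|\alpha|\le d+1$,
$$\partial^\alpha h_1(x)=\langle h,\psi\rangle,\qquad\text{where }\psi(z)=(1-\chi_T(z))(\partial^\alpha g)(x-z).$$
On the support of $\psi$ we have $|z|\ge T/2$ and $|x-z|\ge|z|/2$. Derivatives of $g$ of order $j\ge1$ are $O(|z|^{1-j})$ near $0$ and decay exponentially at infinity.

Split $\psi$ using the dyadic cutoffs $\chi_{2\lambda}-\chi_\lambda$ with $\lambda=2^{m-1}T<1$, $m\ge0$. By (8), the piece at scale $\lambda$ has norm at most $C\lambda^{1/2-|\alpha|}$. The remainder is supported in $|z|\ge1/2$ and has norm at most $C$. Summing gives
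$$|\partial^\alpha h_1(x)|\le CT^{1/2-|\alpha|}\qquad\text{for }|x|\le T/4.$$
By (8) again, $\|\chi_{2t}(h_1-h_1(0))\|\le C\sqrt{t/T}$.

The same splitting, over the scales $\lambda=2^{-m}t$, gives $\|\chi_{2t}(g-1)\|\le C\sum_m(2^{-m}t)^{1/2}\le C\sqrt t$. Since $h(0)=0$, we have $h=(h_1-h_1(0))+\beta(g-1)$. Hence $\|\chi_{2t}h\|\le C\sqrt{t/T}$.

Finally, $f$ is a combination of $K_z$ with $|z|\le t$, so $\langle f,h\rangle=\langle f,\chi_{2t}h\rangle$. ∎

For an annulus $A=\{x:r\le|x-a|<R\}$ with $0\le r<R$, write $LA=\{x:r/L\le|x-a|<LR\}$.

**Lemma B.3 (A point alone in an annulus).** *There is $L=L(d)\ge4$ with the following property. Let $A$ be as above with $R\le1/L$, and let $Z$ be a finite set disjoint from $LA$. Let $x,y\in A\setminus\{a\}$ satisfy $|y-a|\le|x-a|$, with an angle of at most $\pi/4$ between $x-a$ and $y-a$. Then the cardinal function $u$ of $y$ for the nodes $Z\cup\{y\}$ satisfies $u(x)\ge1/8$.*

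*Proof.* Throughout, $L$ is taken sufficiently large.

*Case 1, $Z$ has no point in $B(a,LR)$.* The function $\chi_{LR}(\cdot-a)$ interpolates the same data as $u$. So $\|u\|\le C(LR)^{-1/2}$. Since $\|K_x-K_y\|^2\le2|x-y|\le4R$, we get $|u(x)-1|\le CL^{-1/2}\le1/2$.

*Case 2, some $z_0\in Z$ has $|z_0-a|<r/L$.* Translate so that $z_0=0$. Each $z\in Z$ is then either *inner*, with $|z|\le t:=2r/L$, or *outer*, with $|z|\ge T:=LR/2$. Also $r/2\le|x|,|y|\le2R$ and $|y|\le\frac32|x|$, and the angle between $x$ and $y$ is at most $\pi/3$.

The angle bound gives $|x-y|\le\max\{|x|,|y|\}$. Hence
$$\langle k_x,k_y\rangle=e^{-|x-y|}-e^{-|x|-|y|}\ge e^{-4R}\min\{|x|,|y|\}\ge|y|/2.$$

Let $\Pi_1$ project onto the span of the inner $k_z$. Let $\Pi_2$ project onto the image under $1-\Pi_1$ of the span of the outer $k_z$. Since $u=(1-\Pi_Z)K_y/\|(1-\Pi_Z)K_y\|^2$,
$$u(x)=\frac{\langle k_x,k_y\rangle-\langle\Pi_1k_x,\Pi_1k_y\rangle-\langle\Pi_2k_x,\Pi_2k_y\rangle}{\|(1-\Pi_Z)K_y\|^2}.$$
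The denominator is at most $\|k_y\|^2\le2|y|$.

Let $w\in\{x,y\}$, so that $t\le|w|\le T$. As $k_w\in\mathcal H^{\rm out}_{|w|}$, Lemma B.2 gives $\|\Pi_1k_w\|\le C\sqrt t$.

For $h$ in the span of the outer $k_z$, the same lemma gives $\|(1-\Pi_1)h\|\ge\|h\|/2$. As $(1-\Pi_1)k_w\in\mathcal H^{\rm in}_{|w|}$, it also gives
$$|\langle k_w,(1-\Pi_1)h\rangle|=|\langle(1-\Pi_1)k_w,h\rangle|\le C|w|T^{-1/2}\|h\|.$$
So $\|\Pi_2k_w\|\le C|w|T^{-1/2}$.

The two subtracted terms therefore total at most $C(t+|x||y|/T)\le C|y|/L\le|y|/4$ in absolute value. Hence $u(x)\ge(|y|/4)/(2|y|)=1/8$. ∎

We now use the following published result.

**Theorem B.4** ([4, Theorem 1.1]). *Consider a metric space in which balls are precompact and every ball can be covered by $N$ balls of half the radius. Let $\mu$ be a finite, non-zero, non-atomic Radon measure on it, with total mass $|\mu|$. For every $m\ge1$ there are annuli $A_1,\dots,A_m$ such that the $2A_j$ are disjoint and $\mu(A_j)\ge c(N)|\mu|/m$ for each $j$.*

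Apply it to $\mathbb R^d$ with the metric $|x-x'|^{1/\log_2L}$, whose covering constant depends only on $d$. Doubling an annulus in this metric enlarges it by the factor $L$ in the Euclidean metric. We thus obtain Euclidean annuli for which the $LA_j$ are disjoint.

**Proof of Lemma 5.3(c).** Take $U$ from (5) with $\delta=1/(4L)$. Apply Theorem B.4 to $P|_U$ with $m=3n$. This gives $3n$ annuli $A_j$, with centers $a_j$, such that $P(A_j\cap U)\ge c\theta/n$ and the $LA_j$ are disjoint.

Suppose that $A_j\cap U$ contains a point at distance at least $2\delta$ from $a_j$. Then the whole cube of $U$ containing that point lies in $LA_j$. By disjointness this happens for at most $n$ indices, which we discard.

For the other indices, replace the outer radius $R_j$ by $\min\{R_j,2\delta\}$. This does not change $A_j\cap U$. Fewer than $n$ indices have $P(LA_j)>1/n$, and we discard these too. We can therefore keep $n$ annuli with disjoint enlargements and
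$$R_j\le\frac1{2L},\qquad P(A_j)\ge\frac{c\theta}n,\qquad P(LA_j)\le\frac1n.$$

Partition the unit sphere into $C$ pieces of angular diameter at most $\pi/4$. One of the corresponding sectors of $A_j\setminus\{a_j\}$ has mass at least $c\theta/n$. Take a median of $|x-a_j|$ on this sector. Let $E_j$ and $F_j$ be the parts of the sector where $|x-a_j|$ is at most, and at least, this median. Each has mass at least $c\theta/n$.

Let $N_*$ count the indices $j$ for which $LA_j$ contains exactly one sample point and that point lies in $E_j$. Then
$$\mathbb EN_*\ge\sum_jnP(E_j)(1-1/n)^{n-1}\ge cn\theta.$$
Replacing one sample point changes $N_*$ by at most $2$. By McDiarmid's inequality, $N_*\ge\frac12\mathbb EN_*$ with probability at least $1-e^{-cn\theta^2}$.

For each counted $j$, Lemma B.3 shows that the cardinal function of the sample point in $E_j$ is at least $1/8$ on $F_j$. This remains true after dilating space by any $s\in(0,2]$, since $sR_j\le1/L$. Distinct indices $j$ give distinct sample points. So for all the kernels $e^{-s|x-x'|}$ with $0<s\le2$,
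$$V\ge\frac{N_*}{64}\cdot\frac{c\theta}n.$$
Both assertions follow. ∎

### B.4 The noiseless interpolant: Proof of Lemma 5.4

The function $q(x,x')=\prod_j\operatorname{sinc}(x_j-x_j')$ is the reproducing kernel of the $L^2(\mathbb R^d)$ functions with spectrum in $[-\frac12,\frac12]^d$. Let $(w_l)$ be a real $L^2$-orthonormal basis of the span of the $q(\cdot,x_i)$, and put $p=\sum_lw_l^2$.

The value $p(x)$ is the squared norm of the projection of the unit vector $q(\cdot,x)$ onto that span. Hence $0\le p\le1$ and $p(x_i)=1$. Also $\int p\le n$, and $p$ has spectrum in $[-1,1]^d$.

The product $fp$ agrees with $f$ on the sample and has spectrum in $[-2,2]^d$, where $S$ is bounded below. By minimality of the interpolant,
$$\|\mathcal If\|_{\mathcal H}^2\le\|fp\|_{\mathcal H}^2\le C\|fp\|_{L^2}^2\le Cn\|f\|_\infty^2.$$

Now choose one point in each of finitely many cells. The Laplace Gram matrix of these points has row sums at most $C$, and hence operator norm at most $C$. The same operator bound holds for any standard kernel, because its spectral density is at most a constant times that of the Laplace kernel. Consequently
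$$\sum_{\text{cells }D}\ \sup_D|h|^2\le C\|h\|_{\mathcal H}^2\qquad\text{for all }h\in\mathcal H.$$
Every cell outside $U_n$ has mass at most $\theta/n$. Therefore
$$\int_{\mathbb R^d\setminus U_n}|\mathcal If|^2\,dP\le\frac{C\theta}n\|\mathcal If\|_{\mathcal H}^2\le C\theta\|f\|_\infty^2.\qquad∎$$
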